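# THE VALUE FUNCTIONS OF CONSTRAINED MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which functions can be the optimal value of a finite, irreducible, constrained Markov Decision Process, as the discount factor and the transition probabilities vary.

Under strict feasibility, the functions of the discount factor that occur are exactly the continuous piecewise rational ones, and one constraint suffices to produce each of them. If more constraints are allowed and the pieces have degree $n$, then $n+2$ states suffice, however many pieces there are, and $n+1$ are necessary.

With several parameters, the functions that occur are exactly those built from the parameters by linear operations and the parallel sum $ab/(a+b)$ of positive parts. This excludes some Lipschitz piecewise rational functions. The proof also shows that the value of every matrix game is a finite composition of linear maps and values of $2\times2$ games.

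Finally, we characterize the value functions, in any number of parameters, when strict feasibility is dropped.

## INTRODUCTION

The data of a constrained Markov Decision Process (MDP) are seldom known exactly, so one wants to know how the optimal value depends on them. Altman and Shwartz [4] proved, for irreducible and strictly feasible problems, that the value is continuous in the transition probabilities, the costs and the discount factor $\beta$. Their normalization includes the average cost as the case $\beta=1$. Altman, Hordijk and Kallenberg [3] later showed that the value is piecewise rational in $\beta$. Lipschitz continuity and directional derivatives come from the stability theory of Linear Programs (LPs), due to Williams [18] and Robinson [15].

We ask whether this list of properties is complete. In other words, *which functions are values of constrained MDPs?* The answer tells us which further sensitivity theorems can hold.

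The closest result we know is that of Lehrer, Solan and Solan [12], who treat unconstrained problems with $\beta$ as the only parameter. Stated for costs, it says that the values are the finite minima of rational functions whose poles lie outside the closed unit disc or are simple poles at roots of unity. Such functions have only concave corners. With constraints the value is no longer a minimum over finitely many policies, and the question does not seem to have been considered.

Section 1 describes the model, and Section 2 translates between constrained MDPs and a generic parametric LP. Section 3 contains the main tool: the value of a stable LP is given by one finite formula in linear operations and parallel sums. In Section 4 we show that for the discount factor the list is complete, and we find the number of states required to within one. In Section 5 we characterize the values in several parameters, where the list turns out to be incomplete. For example, $\min(\theta_2,\theta_1^k/\theta_2)$ is Lipschitz and piecewise rational for all $k\ge2$, but it is the value of a strictly feasible family only for even $k$. Section 6 removes strict feasibility.

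## 1. THE CONSTRAINED PROBLEM AND ITS PARAMETERS

### 1.1 The model

We use the model of [4]. There are $N$ states, finitely many actions, transition probabilities $P_{yav}$ and an initial state $x$. For $0\le\beta\le1$, the cost of a policy $u$ is

$$C_\beta(x,u)=\limsup_{t\to\infty}\Big(\sum_{s=0}^t\beta^s\Big)^{-1}E^u_x\sum_{s=0}^t\beta^sc(X_s,A_s).$$

The costs $D^k_\beta(x,u)$, $1\le k\le K$, are defined in the same way from functions $d^k$. The *value* $C_\beta(x)$ is the infimum of $C_\beta(x,u)$ subject to $D^k_\beta(x,u)\le V_k$ for all $k$. It is $+\infty$ if no policy is feasible. The assumptions of [4] are:

**A1:** Every stationary deterministic policy induces an irreducible chain.

**A2:** Some policy satisfies all the constraints strictly.

### 1.2 Families of problems

Fix a nonempty compact set $\Theta\subset[0,1]^{1+m}$, with points $\theta=(\beta,\theta_1,\dots,\theta_m)$. If $m\ge1$ we require $\beta>0$ on $\Theta$. For instance, $\Theta=\{1\}\times[0,1]^m$ describes average cost problems with $m$ uncertain parameters.

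A *family* is a model whose data $P,c,d,V$ are polynomials in $\theta$, and which satisfies A1 throughout $\Theta$. It is *strict* if A2 also holds throughout $\Theta$. It is *simple* if $c,d,V$ are constant and $P$ is an affine function of $\theta_1,\dots,\theta_m$ alone. For $m=0$, a simple family is one model considered at varying discount factors.

We characterize the value functions of

(i) strict simple families with $m=0$ (Theorems 4.1 and 4.2),

(ii) strict families with any $m$ (Theorem 5.1),

(iii) all families, for semialgebraic $\Theta$ (Theorem 6.1).

A function is *piecewise rational* if its domain is a finite union of semialgebraic sets, on each of which it is a ratio of polynomials with nonvanishing denominator. The norm $\|\cdot\|$ of an array is the sum of the absolute values of its entries.

## 2. CONSTRAINED PROBLEMS AND PARAMETRIC LINEAR PROGRAMS

Consider the polytope

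$$z\ge0,\qquad\sum_{y,a}z(y,a)=1,\qquad\sum_az(v,a)=\beta\sum_{y,a}z(y,a)P_{yav}\quad(v\ne x).\tag{2.1}$$

Under A1 the following facts are standard ([4, Section 2], [2], [8]), and for $\beta=0$ they are immediate. The polytope contains every limit point of the state-action frequencies of every policy. Each of its points is the frequency vector of a stationary policy, and its vertices come from deterministic ones. The value $C_\beta(x)$ is the minimum of $c\cdot z$ over (2.1) subject to $d^k\cdot z\le V_k$.

Our generic program is

**LP($\theta$):** Minimize $\sum_i\pi_ic_i(\theta)$ over probability vectors $\pi$, subject to $\sum_i\pi_id^k_i(\theta)\le0$ for $1\le k\le K$.

Call it *strict* if at each $\theta$ some $\pi$ satisfies the $K$ inequalities strictly.

**Lemma 2.1:** *The value of a family with $K$ constraints is the value of a program LP($\theta$) with $K$ constraints, whose coefficients are ratios of polynomials with denominators that do not vanish on $\Theta$. The program is strict if the family is. If $\Theta$ is semialgebraic, the value is piecewise rational where it is finite.*

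**Proof:** Let $i$ run over the stationary deterministic policies, and put $c_i=C_\beta(x,i)$ and $d_i^k=D^k_\beta(x,i)-V_k$. The facts above give the equality of values and the claim on strictness.

The row vector $\mu$ of state frequencies of policy $i$ solves $\mu(I-\beta P^i+\beta\mathbf 1\delta_x)=\delta_x$. A left null vector $\nu$ of this matrix satisfies $\nu\mathbf 1=0$ and $\nu=\beta\nu P^i$, so $\nu=0$ by A1. Hence the coefficients have the stated form. Finally, each basis of the program is optimal on a semialgebraic set of parameters, and there Cramer's rule gives the value. ■

The converse encodes monomials by paths, a familiar device for parametric Markov chains [11].

**Lemma 2.2:** *Let $f/(1-\beta/2)$ be the value of a program LP($\theta$) with polynomial coefficients and $K$ constraints. If $m\ge1$, assume that the $c_i$ are constant. Then $f$ is the value of a simple family with $K$ constraints, which is strict if the program is.*

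**Proof:** If $m\ge1$, multiply the constraints by a high power of $\beta$. Put $d_i^0=c_i$ and $\theta_0=1$. For $0\le k\le K$ we can then write

$$d_i^k=e_i^k+\beta\sum_we^k_{iw}\tau_w,\qquad\tau_{j_1\cdots j_l}=\prod_{s=1}^l\frac{\beta\theta_{j_s}}2 .$$

Here the $e$'s are constants, and $w$ runs over all words up to some fixed length in the letters $0,\dots,m$, including the empty word $\emptyset$.

The states are $x$, a state $o$, and the triples $(w,k,\sigma)$ with $\sigma=\pm1$. Let $R$ be the number of triples. The actions are the indices $i$, and they matter only at $x$. From every state the process moves to $x$ with probability $1/2$. The other transitions are:

- From $o$ and from $(\emptyset,k,\sigma)$, to $o$ with probability $1/2$.
- From $(jw,k,\sigma)$, to $(w,k,\sigma)$ with probability $\theta_j/2$, and to $o$ with probability $(1-\theta_j)/2$.
- From $x$ under action $i$, to $(w,k,\sigma)$ with probability $\frac1{2R}+\frac{\sigma e^k_{iw}}{2M}$.

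Take $M$ so large that the last probabilities are positive. Then A1 holds. Let the $k$th cost be $e_i^k$ at $(x,i)$, $\sigma M$ at $(\emptyset,k,\sigma)$, and zero elsewhere. Cost $0$ is the objective, and $V=0$.

Starting at $(w,k,\sigma)$, the expected discounted $k$th cost until $x$ is reached is $\sigma M\tau_w$, and the other costs vanish. An excursion from $x$ that begins with action $i$ therefore has $k$th cost $d_i^k$. The frequency of $x$ is $1-\beta/2$ under every policy. So the stationary policy using $\pi$ at $x$ has costs $(1-\beta/2)\sum_i\pi_id_i^k$, also when $\beta=1$. Since stationary policies suffice, the Lemma follows. ■

Matrix games fit this form. Let the row player maximize in the game $G$, and let $M>\max|G_{kj}|$. Then the value of $G$ is the value of the strict program with columns $(j,\sigma)$, $\sigma=\pm1$, and coefficients

$$c_{j\sigma}=\sigma M,\qquad d^k_{j\sigma}=G_{kj}-\sigma M.\tag{2.2}$$

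## 3. THE VALUE OF A REGULAR LP

### 3.1 Parallel sums

Following the notation of [5], define

$$a:b=\frac{a^+b^+}{a^++b^+},$$

with $0/0=0$. A *parallel space* on a set $\Omega$ is a linear space of bounded real functions that contains the constants and is closed under this operation.

**Lemma 3.1:** *Let $\mathcal F$ be a parallel space, and let $0\le r\in\mathcal F$.*

*(i) $\mathcal F$ is closed under maximum, minimum and absolute value.*

*(ii) If $g,h\in\mathcal F$ and $|g|,|h|\le Cr$, then $gh/r\in\mathcal F$. In particular $\mathcal F$ is closed under products, and it contains $1/g$ whenever $g\in\mathcal F$ and $\inf|g|>0$.*

*(iii) $\mathcal F_r=\{g/r:\ g\in\mathcal F,\ |g|\le Cr\text{ for some }C\}$ is a parallel space on $\{r>0\}$. It contains the restrictions of all members of $\mathcal F$.*

**Proof:** Part (i) follows from $g:g=g^+/2$. If $|g|\le r$, then
$$g^2/r=r-2\big((r+g):(r-g)\big).$$
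Scaling and polarization give the first claim of (ii). Taking $r=1$ gives products, and taking $r=g^2$ gives $1/g^2$, hence $1/g$. Part (iii) follows from positive homogeneity, from $0\le g:h\le|g|$, and from $g=gr/r$. ■

Property (ii) is an ordered analogue of the property that defines Arf rings [13].

### 3.2 Regular programs

For data $\mathcal D=(A,b,c)$ with $n$ variables, put
$$\operatorname{val}\mathcal D=\min\{c\cdot z:\ Az=b,\ z\ge0\}.$$
Call $\mathcal D$ *regular* if $A$ has full row rank, some feasible $\bar z$ is strictly positive, and some $\bar y$ satisfies $A^T\bar y<c$. This is the stability condition of [15]. Regular data form an open set, on which $\bar z$ and $\bar y$ can locally be chosen continuously.

A strict LP($\theta$), written with slack variables, is regular. For $\bar y$, take $-1$ on the $K$ inequality rows and a large negative number on the row $\sum_i\pi_i=1$.

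For $\mu\ge0$ let
$$m_j(\mathcal D,\mu)=\max\{z_j:\ z\text{ feasible},\ c\cdot z\le\operatorname{val}\mathcal D+\mu\}.$$
This is the *max central path* of Allamigeon, Dadush, Loho, Natura and Végh [1]. The next Lemma collects known facts.

**Lemma 3.2:** *Let $\mathcal K$ be a compact set of regular data.*

*(i) $\operatorname{val}$ is Lipschitz on $\mathcal K$.*

*(ii) $m_j(\mathcal D,1)$ is bounded above and away from zero on $\mathcal K$.*

*(iii) For each $\mathcal D\in\mathcal K$, $m_j(\mathcal D,\cdot)$ is the minimum of at most $2^{n+1}$ functions $a+b\mu$ with $a,b\ge0$.*

**Proof:** By compactness, choose $\bar z$ and $\bar y$ bounded on $\mathcal K$, with the entries of $\bar z$ and of $\bar s=c-A^T\bar y$ bounded away from zero. Then $\bar y\cdot b\le\operatorname{val}\mathcal D\le c\cdot\bar z$. Feasible points satisfy $\bar s\cdot z=c\cdot z-\bar y\cdot b$, which gives the upper bound in (ii). Mixing an optimal point with $\bar z$, with a small fixed weight on $\bar z$, gives the lower bound.

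An optimal dual slack $s$ satisfies $s\cdot\bar z=c\cdot\bar z-\operatorname{val}\mathcal D$. By full rank, the optimal dual solutions are therefore bounded too. If $z$ is optimal for $\mathcal D$ and $y'$ is dual optimal for $\mathcal D'$, then
$$\operatorname{val}\mathcal D'-\operatorname{val}\mathcal D\le(c'-c)\cdot z+y'\cdot\big(b'-b-(A'-A)z\big).$$
This proves (i).

Finally, $m_j$ is the value of an LP in $n+1$ variables whose right side is affine in $\mu$. By duality it is a minimum of affine functions, one for each dual vertex. These are nonnegative on $[0,\infty)$, which gives (iii). ■

We now magnify a neighbourhood of a regular datum $\mathcal D^*$. By the Goldman–Tucker theorem [10], there are an optimal $z^*$ and an optimal dual slack $s^*$ with $z^*+s^*>0$. Let $B=\{j:z_j^*>0\}$. Choose a nonsingular square submatrix of $A_B^*$ of size $\operatorname{rank}A^*_B$. Split the variables into the pivot variables $z_1$, the other variables $z_2$ in $B$, and the variables $z_3$ outside $B$.

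For $\mathcal D$ near $\mathcal D^*$, pivoting on this submatrix gives the equivalent program

$$\min\ v_0+\gamma\cdot z_2+e\cdot z_3:\qquad z_1+Gz_2+Ez_3=h,\quad Sz_2+Fz_3=t,\quad z\ge0.\tag{3.1}$$

Its coefficients are polynomials in $\mathcal D$ divided by powers of the pivot determinant. Pivoting preserves regularity and dual slacks.

Put $r=\|(S,t,\gamma)\|$. At $\mathcal D^*$ we have $r=0$. Indeed, $S=0$ by the choice of pivot, and then $t=0$ because $z_3^*=0$. Also $s^*_B=0$ forces the dual solution to have the form $(0,y^*)$, and forces $\gamma=0$.

When $r>0$, put $(\hat S,\hat t,\hat\gamma)=(S,t,\gamma)/r$ and $z_3=r\xi$. Let $\mathcal D'$ be the program

$$\min\ \hat\gamma\cdot z_2+e\cdot\xi:\qquad z_1+Gz_2+rE\xi=h,\quad\hat Sz_2+F\xi=\hat t,\quad z_1,z_2,\xi\ge0.\tag{3.2}$$

**Lemma 3.3:** *There are a closed box $Q$ of regular data centred at $\mathcal D^*$, on which the pivot is nonsingular, and a compact set $\mathcal K'$ of regular data, such that for $\mathcal D\in Q$:*

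*(i) if $r=0$, then $\operatorname{val}\mathcal D=v_0$;*

*(ii) if $r>0$, then $\mathcal D'\in\mathcal K'$ and $\operatorname{val}\mathcal D=v_0+r\operatorname{val}\mathcal D'$.*

**Proof:** At $\mathcal D^*$, and hence near it, $h-Gz_2^*>0$ and $F^Ty^*<e$. If $r=0$, the points $(h-Gz_2^*,z_2^*,0)$ and $(0,y^*)$ are thus primal and dual feasible, and both have value $v_0$. This proves (i). The identity in (ii) is a substitution.

Now consider (3.2) with $r=0$, with $G,F,h,e$ taken at $\mathcal D^*$, and with arbitrary $\hat S,\hat t,\hat\gamma$. We claim that it is regular. Regularity of (3.1) at $\mathcal D^*$ shows that:

- $F$ has full row rank;
- $F\bar\xi=0$ for some $\bar\xi>0$;
- $G^T\bar y_1<0$ for some $\bar y_1<0$.

The first fact gives full row rank in (3.2). It also gives a solution $\xi_0$ of $F\xi_0=\hat t-\hat Sz_2^*$. For large $\kappa$, the point $(z_1^*,z_2^*,\xi_0+\kappa\bar\xi)$ is positive and feasible, and $(\kappa\bar y_1,y^*)$ is strictly dual feasible. This proves the claim.

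The ball $\|(\hat S,\hat t,\hat\gamma)\|\le1$ is compact, and regularity is an open condition. So for small $Q$, (3.2) is regular for all $\mathcal D\in Q$ and all points of this ball. These programs form $\mathcal K'$. ■

### 3.3 The representation theorem

We iterate this magnification. Treating an LP one scale at a time is the idea behind the layered methods of [17, 1]. The compactness argument is in the spirit of Madden's approach to lattice expressions [14].

**Theorem 3.4:** *Let $\mathcal F$ be a parallel space on $\Omega$. Let $\mathcal D(\cdot)$ have entries in $\mathcal F$ and take values in a compact set $\mathcal K$ of regular data. Then $\operatorname{val}\mathcal D(\cdot)\in\mathcal F$.*

**Proof:** Let $\alpha$ be an ultrafilter on $\Omega$. Say that $g\in\mathcal F$ *settles* $\mathcal D$ if $g\ge\operatorname{val}\mathcal D$ on $\Omega$, with equality on a set belonging to $\alpha$.

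It suffices to settle $\mathcal D$ for every $\alpha$. Indeed, consider the sets $\{g=\operatorname{val}\mathcal D\}$, where $g$ runs over the majorants of $\operatorname{val}\mathcal D$ in $\mathcal F$. Finitely many of them then cover $\Omega$, since otherwise one ultrafilter would contain all their complements. Thus $\operatorname{val}\mathcal D$ is a finite minimum of members of $\mathcal F$.

Fix $\alpha$. All limits below are taken along $\alpha$.

*Step 1: one magnification.* Apply Lemma 3.3 at $\mathcal D^*=\lim\mathcal D$. Truncate each entry of $\mathcal D$ to the corresponding side of $Q$, and call the result $\tilde{\mathcal D}$. It has entries in $\mathcal F$ and equals $\mathcal D$ on a set in $\alpha$. By Lemma 3.2(i) on $\mathcal K\cup Q$, for some constant $L$,
$$\operatorname{val}\mathcal D\le\operatorname{val}\tilde{\mathcal D}+\Pi,\qquad\Pi=L\|\mathcal D-\tilde{\mathcal D}\|\in\mathcal F.$$
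Form (3.1) for $\tilde{\mathcal D}$. By Lemma 3.1 its coefficients and $r$ belong to $\mathcal F$. Moreover $\lim r=0$, and $\operatorname{val}\tilde{\mathcal D}\le v_0+Cr$ for some $C$.

If $\{r=0\}\in\alpha$, then $v_0+Cr+\Pi$ settles $\mathcal D$. Otherwise $\alpha$ restricts to an ultrafilter on $\{r>0\}$. On that set $\mathcal D'$ has entries in $\mathcal F_r$ and values in $\mathcal K'$, so it satisfies the hypotheses of the Theorem. If $g/r\in\mathcal F_r$ settles $\mathcal D'$, then $v_0+g+\Pi$ settles $\mathcal D$. Here we use that $g=0$ where $r=0$.

Suppose that $\mathcal D$ cannot be settled. Then Step 1 repeats forever. It produces programs $\mathcal D_0=\mathcal D,\mathcal D_1,\dots$, each defined on a set in $\alpha$, with limits $\mathcal D_k^*$. It also produces index sets $B_k$ and scales $r_k$, where $r_k>0$ on a set in $\alpha$ and $\lim r_k=0$.

*Step 2: the sets $B_k$ are eventually constant.* Fix $j$, and put
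$$\mu_k=\prod_{i<k}r_i,\qquad\delta_k=\prod_{i<k,\ j\notin B_i}r_i,\qquad M_k=m_j(\mathcal D,\mu_k).$$
On a set in $\alpha$, none of the first $k$ truncations changes anything. There, passing from $\mathcal D$ to $\mathcal D_k$ divides $z_j$ by $\delta_k$ and divides the optimality gap by $\mu_k$. Hence $M_k=\delta_k\,m_j(\mathcal D_k,1)$. By Lemma 3.2(ii), $M_k/\delta_k$ has a finite positive limit for each $k$.

At each point of $\Omega$, list the affine functions of Lemma 3.2(iii) as $a_l+b_l\mu$, $1\le l\le2^{n+1}$, with repetitions if needed. For each $k$, some index attains the minimum at $\mu_k$ on a set in $\alpha$. One index $l$ does so for infinitely many $k$.

Suppose that $j\in B_i$ for infinitely many $i$, and $j\notin B_i$ for infinitely many $i$. Among the stages served by $l$, choose $k_1<k_2<k_3$ so that $j\in B_i$ for some $i\in[k_1,k_2)$, and $j\notin B_i$ for some $i\in[k_2,k_3)$. Since $a_l,b_l\ge0$, on a set in $\alpha$ we have
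$$1=\frac{a_l+b_l\mu_{k_2}}{M_{k_2}}\le\frac{M_{k_3}}{M_{k_2}}+\frac{M_{k_1}/\mu_{k_1}}{M_{k_2}/\mu_{k_2}}.$$
Up to a factor with a finite limit, each term on the right is a nonempty product of scales $r_i$. So the right side tends to zero, a contradiction.

*Step 3: the rank increases.* Suppose $B_{k+1}=B_k=B$. The program $\mathcal D^*_{k+1}$ is (3.2) with $r=0$ and $\|(\hat S,\hat t,\hat\gamma)\|=1$. Assume that $\hat S=0$. An optimal solution supported on $B$ then gives $\hat t=0$, and a dual slack vanishing on $B$ gives $\hat\gamma=0$. This is impossible, so $\hat S\ne0$.

The columns $B$ therefore have larger rank in $\mathcal D^*_{k+1}$ than in $\mathcal D_k^*$. By Step 2 this happens for all large $k$, although the rank is at most $n$. This contradiction completes the proof. ■

**Corollary 3.5:** *For each size of matrix, one finite expression in linear combinations and parallel sums of the entries gives the value of every game of that size.*

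**Proof:** Apply Theorem 3.4 to (2.2) on $\{\|G\|\le1\}$, with the parallel space generated by the entries. In the resulting expression, replace each additive constant $\kappa$ by $\kappa\|G\|$. The expression becomes positively homogeneous, and it is unchanged where $\|G\|=1$. ■

Note that $a^+$ is the value of a $2\times2$ game, and that $a:b$ is the value of $\operatorname{diag}(a^+,b^+)$. Thus $2\times2$ games and linear maps generate all game values. We claim no bound on the length of the expression.

## 4. DEPENDENCE ON THE DISCOUNT FACTOR

Here $\Theta=[0,1]$, and only $\beta$ varies. If $f$ is continuous and piecewise rational, there are points $0=a_0<\dots<a_J=1$ such that
$$f=p_j/q_j\quad\text{on }I_j=[a_{j-1},a_j],$$
where $p_j,q_j$ are coprime polynomials and $q_j>0$ on $I_j$. The *degree* of $f$ is the largest degree of these polynomials.

**Theorem 4.1:** *For $f:[0,1]\to\mathbb R$ the following are equivalent.*

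*(i) $f(\beta)=C_\beta(x)$ for a model that satisfies A1, and satisfies A2 for every $\beta$.*

*(ii) $f$ is continuous and piecewise rational.*

*(iii) Statement (i) holds with $K=1$.*

**Proof:** Lemmas 2.1 and 3.2 give the known implication from (i) to (ii), and (iii) implies (i). Assume (ii). The class in (ii) is closed under division by $1-\beta/2$. By Lemma 2.2, it therefore suffices to realize any such $f$ by a strict LP($\beta$) with polynomial coefficients and one constraint.

We first construct the Lagrange multipliers. Put
$$Z_j^0=jq_j+M(a_{j-1}-\beta)^+-M(\beta-a_j)^+.$$
Since $q_j>0$ near $I_j$, for large $M$ the function $Z_j^0-kq_j$ has the strict sign of $j-k$ on $I_k$, for all $k\ne j$. Also $Z_k^0/q_k=k$ on $I_k$.

Approximate each $Z_j^0$ uniformly by a polynomial $Z_j$ coprime to $q_j$. Coprimality is arranged by adding a small constant. If the approximation is close enough, then on $I_k$
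$$\lambda_k:=Z_k/q_k>0,\qquad\Delta_{jk}:=Z_j-\lambda_kq_j\ \text{ has the strict sign of }j-k\quad(j\ne k).$$

Choose polynomials $u_j,w_j$ with $q_ju_j+Z_jw_j=p_j$. For a polynomial $\tau$, consider the column
$$c=u_j+\tau Z_j,\qquad d=w_j-\tau q_j.$$
Define $R_j=w_j/q_j$ on $I_j$, and $R_j=(f-u_j-\lambda_kw_j)/\Delta_{jk}$ on $I_k$ for $k\ne j$. Then
$$c+\lambda_jd=f,\qquad d=-q_j(\tau-R_j)\qquad\text{on }I_j,\tag{4.1}$$
$$c+\lambda_kd-f=\Delta_{jk}(\tau-R_j)\qquad\text{on }I_k,\ k\ne j.\tag{4.2}$$

The function $R_j$ is smooth on each closed interval, and may have two values at a breakpoint. At an endpoint of $I_j$ the two values agree, because there $f-u_j=\lambda_jw_j$ and $\Delta_{jk}=(\lambda_j-\lambda_k)q_j$. So for $a\in\{a_{j-1},a_j\}$ and large $M'$, the polynomial
$$\tau=R_j(a)-M'(\beta-a)$$
satisfies $\tau\ge R_j$ to the left of $a$, and $\tau\le R_j$ to the right of $a$.

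Use these two columns for each $j$. Add the column $(M'',-1)$ with $M''$ large, which makes the program strict. By (4.1) and (4.2), every column satisfies $c+\lambda_kd\ge f$ on $I_k$. Hence the value is at least $f$. On $I_j$, one of the two columns of index $j$ has $d\ge0$ and the other has $d\le0$. A mixture of them has $d=0$, and by (4.1) its cost is $f$. ■

A single constraint thus removes every restriction found in [12] on corners and poles. The construction may use many states. We show next that if more constraints are allowed, the degree alone governs the number of states.

**Theorem 4.2:** *Let $f$ be continuous and piecewise rational, of degree $n\ge1$. Every model satisfying A1 whose value is $f$ has at least $n+1$ states. There is such a model with $n+2$ states and $2n+3$ constraints that satisfies A2 for every $\beta$.*

**Proof:** Only $N-1$ rows of (2.1) depend on $\beta$, and they do so affinely. By Cramer's rule, the cost of a basic solution is a ratio of polynomials of degree at most $N-1$. Each $p_j/q_j$ agrees with one of these finitely many ratios at infinitely many points. Hence $n\le N-1$.

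For the construction, add a constant so that $f\ge0$. Rescale the pairs $(p_j,q_j)$ by positive constants so that $q_j(a_j)=q_{j+1}(a_j)$. Then also $p_j(a_j)=p_{j+1}(a_j)$.

Let $B_{j0},\dots,B_{jn}$ be the Bernstein basis of degree $n$ on $I_j$. Write a polynomial $\phi(s)$ of degree at most $n$ as $\sum_i\ell_{ji}(\phi)B_{ji}$. The functionals $\ell_{j0}$ and $\ell_{jn}$ are the evaluations at the endpoints of $I_j$, and
$$\ell_{ji}(1)=1,\qquad\ell_{ji}(s)=a_{j-1}+\tfrac in(a_j-a_{j-1}).$$
For a vector $\zeta=(\zeta_{ji})\ge0$ and a list of polynomials $\phi=(\phi_j)$, put $\langle\zeta,\phi\rangle=\sum_{j,i}\zeta_{ji}\ell_{ji}(\phi_j)$.

Let $\psi_j^r=(1+s)^r$ for $0\le r<n$, and let $\psi^n_j=j$. All the numbers $\ell_{ji}(\psi_j^r)$ are positive. Consider the following program in $\zeta,w\ge0$:

$$\min\ \langle\zeta,p\rangle+Lw:\qquad\langle\zeta,q\rangle\ge1,\qquad|\langle\zeta,(s-\beta)\psi^r\rangle|\le w\quad(0\le r\le n).\tag{4.3}$$

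The constraint with $r=n$ selects the interval containing $\beta$. It is modelled on Fitzpatrick's representation of monotone relations [9].

We claim that for large $L$ the value of (4.3) is $f(\beta)$. Let $\beta\in I_k$. Define $\zeta^\beta_{ki}=B_{ki}(\beta)/q_k(\beta)$, with all other entries zero. Then $(\zeta^\beta,0)$ is feasible and has cost $f(\beta)$.

For the lower bound, put $\phi_j=p_j-f(\beta)q_j$. For some $M$ independent of $\beta$,
$$\ell_{ji}\big(\phi_j-\phi_k+M(j-k)(s-\beta)\big)\ge0\qquad\text{for all }j,i.\tag{4.4}$$
This is trivial for $j=k$. If $\ell_{ji}$ is the evaluation at a common endpoint of $I_j$ and $I_k$, it annihilates $\phi_j-\phi_k$, and the remaining term is nonnegative. In all other cases $(j-k)(\ell_{ji}(s)-\beta)\ge\min_l|I_l|/n$, so a large $M$ works.

Since $\phi_k(\beta)=0$, we have $\phi_k=(s-\beta)\sum_{r<n}y_r(1+s)^r$, with the $y_r$ bounded uniformly in $\beta$. Summing (4.4) against a feasible $\zeta$ gives
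$$\langle\zeta,p\rangle-f(\beta)\langle\zeta,q\rangle\ge-\Big(\sum_r|y_r|+M+MJ\Big)w\ge-Lw$$
for large $L$. As $f\ge0$, the claim follows.

It remains to realize (4.3). The states are $x,0,1,\dots,n$, and each state $r$ leads back to $x$. The actions are $a=(j,i,t,\omega)$, with $t\in\{1/T,T\}$ and $\omega\in\{0,1\}$. From $x$, action $a$ leads to state $r$ with probability $\epsilon t\,\ell_{ji}(\psi_j^r)$, and otherwise to $x$. For small $\epsilon>0$ these are transition probabilities, and A1 holds.

Write $z_a=z(x,a)$, and put $\zeta_{ji}=\sum_{t,\omega}tz_a$ and $w=\sum_a\omega z_a$. By (2.1), state $r$ has frequency $\epsilon\beta\langle\zeta,\psi^r\rangle$. So the objective and the $2n+3$ inequalities of (4.3) are linear in the frequencies, with coefficients independent of $\beta$. They define our costs and constraints. The value of this model is at least $f$.

The only restriction that (2.1) places on the $z_a\ge0$ is
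$$\sum_az_a=\rho,\qquad\text{where }\ \rho=1-\epsilon\beta\sum_r\langle\zeta,\psi^r\rangle.$$
Choose $T$, and then $\epsilon$, so that $\|\zeta\|\in[1/T,T/2]$ and $\rho\in[1/2,1]$ for all $\zeta\in\{\zeta^\beta,2\zeta^\beta\}$ and all $\beta$. Each such $\zeta$ is then attained. To see this, give the pair $(j,i)$ total frequency $\rho\zeta_{ji}/\|\zeta\|$, and choose $t$ independently with mean $\|\zeta\|/\rho$.

With $\zeta^\beta$ and $\omega=0$ we obtain a feasible policy of cost $f(\beta)$. With $2\zeta^\beta$ and $\omega=1$ all the inequalities are strict. ■

**Remark:** Every continuous piecewise linear function is therefore the value of a three-state model, so three-state values are dense in $C[0,1]$.

Two states do not suffice. For $N=2$, the single flow equation in (2.1) reads $\mu(z)=\beta\nu(z)$, with $\mu,\nu$ linear and $\nu\ge0$. If $\beta_1<\beta<\beta_2$, some mixture of solutions for $\beta_1$ and $\beta_2$ solves it for $\beta$. Hence the value is quasi-convex, which excludes $\min(\beta,1-\beta)$. The bound $n+2$ is thus sharp for $n=1$. We do not know whether it is sharp for larger $n$.

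## 5. DEPENDENCE ON SEVERAL PARAMETERS

Let $\mathcal H(\Theta)$ be the smallest parallel space on $\Theta$ that contains the coordinates. It consists of the finite expressions in constants and coordinates formed by linear combinations and parallel sums.

**Theorem 5.1:** *For $f:\Theta\to\mathbb R$ the following are equivalent.*

*(i) $f$ is the value of a strict family.*

*(ii) $f\in\mathcal H(\Theta)$.*

*(iii) $f$ is the value of a strict simple family.*

**Proof:** Assume (i). By Lemma 3.1, the program of Lemma 2.1 has coefficients in $\mathcal H(\Theta)$. It is regular and depends continuously on $\theta$, so its data range over a compact set. Theorem 3.4 gives (ii).

Next, the values of matrix games with entries affine in $\theta$ form a parallel space. Positive multiples are clear. The game $-G^T$ gives negatives, and the game with entries $G_{ij}+G'_{i'j'}$ gives sums. Appending a zero row gives the positive part. If $G$ and $G'$ have values $a,b\ge0$, then the block diagonal game has value
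$$\max_{0\le t\le1}\min\big(ta,(1-t)b\big)=a:b.$$
So this space contains $\mathcal H(\Theta)$. Under (ii) it contains $f/(1-\beta/2)$, and (2.2) together with Lemma 2.2 gives (iii). Finally, (iii) implies (i). ■

We give two consequences, both of which contrast with Theorem 4.1. Fix $\beta\in(0,1]$, and identify $\Theta=\{\beta\}\times[0,1]^2$ with the unit square.

**Theorem 5.2:** *For an integer $k\ge2$, let $f_k=\min(\theta_2,\theta_1^k/\theta_2)$, with $f_k=0$ where $\theta_2=0$. Then $f_k$ is Lipschitz and piecewise rational. It is the value of a strict family if and only if $k$ is even.*

**Proof:** The function is continuous. Where $\theta_2\ge\theta_1^{k/2}$, the partial derivatives of $\theta_1^k/\theta_2$ are bounded by $k$, so $f_k$ is Lipschitz. For even $k$ we have $f_k=\min(\theta_1^{k/2},\theta_2)^2/\theta_2$, which lies in $\mathcal H(\Theta)$ by Lemma 3.1.

Let $k$ be odd. Let $\mathcal P$ consist of the bounded functions $g$ for which there are a polynomial $\phi$ of degree less than $k/2$ and a number $\kappa$ such that
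$$g(t^2,ut^k)=\phi(t^2)+\kappa ut^k+o(t^k)\quad\text{as }t\downarrow0,\qquad\text{for every }u>0.\tag{5.1}$$
This linear space contains the constants and the coordinates. It is closed under positive parts. Indeed, if $\phi\ne0$, its lowest coefficient fixes the sign of $g$ for small $t$. If $\phi=0$, we replace $\kappa$ by $\kappa^+$.

Now let $g_1,g_2\in\mathcal P$ be nonnegative. If $\phi_1=\phi_2=0$, then $g_1:g_2$ satisfies (5.1) with $\phi=0$ and $\kappa=\kappa_1:\kappa_2$.

Otherwise let $t^{2j}$ be the lowest power in $\phi_1(t^2)$ or $\phi_2(t^2)$. Its coefficients $b_1,b_2$ are nonnegative and not both zero. So $H(a,b)=ab/(a+b)$ is analytic near $(b_1,b_2)$. By homogeneity,
$$g_1:g_2=t^{2j}H\big(t^{-2j}\phi_1(t^2),\,t^{-2j}\phi_2(t^2)\big)+\nabla H(b_1,b_2)\cdot(\kappa_1,\kappa_2)\,ut^k+o(t^k).$$
The first term is analytic in $t^2$ and does not depend on $u$, so (5.1) holds again.

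Thus $\mathcal H(\Theta)\subset\mathcal P$. But $f_k(t^2,ut^k)=t^k\min(u,1/u)$, so $f_k\notin\mathcal P$. ■

Expansion (5.1) is therefore a sensitivity law that every strict family obeys. It does not follow from Lipschitz continuity and piecewise rationality.

**Theorem 5.3:** *The function $f=\theta_1^{n+1}/(\theta_1+\theta_2)^n$, with $f(0)=0$, is the value of a strict family. Every strict family with this value has at least $n$ constraints.*

**Proof:** Repeated use of Lemma 3.1(ii), with $r=\theta_1+\theta_2$, shows that $f\in\mathcal H(\Theta)$.

Let $f$ be the value of a strict family with $K$ constraints, and take the program of Lemma 2.1. By Lemma 3.2(i), linearizing its coefficients at $0$ changes its value by $O(\|\theta\|^2)$. Since $f$ is homogeneous, the marginal value formula for regular LPs [18] gives
$$f(h)=\lim_{t\downarrow0}\frac{f(th)}t=\min_\pi\max_\lambda\sum_i\pi_i\Big(\nabla c_i(0)+\sum_k\lambda_k\nabla d_i^k(0)\Big)\cdot h .$$
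Here $\pi$ and $\lambda$ range over the polytopes of optimal solutions and optimal multipliers at $0$. Passing to vertices, $f(h)$ is the value of a matrix game of rank at most $K+1$, with entries linear in $h$.

By the Shapley–Snow theorem [16], a nonzero game value equals the determinant of some nonsingular square submatrix divided by the sum of its cofactors. One submatrix serves on a Zariski dense set of $h$. Its size is at most $K+1$, so its cofactor sum is a nonzero polynomial of degree at most $K$. This polynomial must be divisible by $(h_1+h_2)^n$. Hence $K\ge n$. ■

## 6. PROBLEMS WITHOUT STRICT FEASIBILITY

Without A2 the value may jump or be infinite. What remains of Lipschitz continuity is a one-sided, pointwise estimate. Call $f$ *calm from below* on $F$ if for each $\theta\in F$ there is a finite $L(\theta)\ge0$ with
$$f(\eta)\ge f(\theta)-L(\theta)\|\eta-\theta\|\qquad\text{for all }\eta\in F.$$

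We use the following standard facts of semialgebraic geometry [7, Chapters 2 and 3].

**S1:** A closed semialgebraic set is a finite union of *basic* sets $\{h_1\ge0,\dots,h_l\ge0\}$, where the $h_i$ are polynomials.

**S2:** The domain of a semialgebraic function is a finite union of semialgebraic sets $Z$ on which the function is continuous, each open in the nonsingular part of an irreducible real algebraic set. Let $h=(h_1,\dots,h_l)$ generate the ideal of that algebraic set. Near each of its points, $Z$ is cut out by some of the $h_i$, with independent gradients.

**S3:** A real semialgebraic function of $t>0$ is $O(t^{-n})$ as $t\downarrow0$, for some $n$.

**Theorem 6.1:** *Let $\Theta$ be semialgebraic, let $f:\Theta\to\mathbb R\cup\{+\infty\}$, and put $F=\{f<\infty\}$. The following are equivalent.*

*(i) $f$ is the value of a family.*

*(ii) $F$ is closed, and on $F$ the function $f$ is bounded, piecewise rational and calm from below.*

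*(iii) $f$ is the value of a simple family.*

**Proof:** Assume (i), and use Lemma 2.1. Compactness shows that $F$ is closed and that $f$ is bounded on $F$. For $\theta\in F$, LP duality provides an optimal multiplier $\lambda\ge0$. The function $\min_i(c_i+\lambda\cdot d_i)$ is Lipschitz on $\Theta$, is at most $f$, and equals $f$ at $\theta$. This gives (ii). Clearly (iii) implies (i).

Assume (ii), with $F\ne\emptyset$ since the other case is trivial. Condition (ii) is preserved under division by $1-\beta/2$. By Lemma 2.2, it suffices to realize $f$ by a polynomial program LP($\theta$) with constant objective.

*Step 1: one valid inequality for each piece.* Let $L(\theta)$ be the least calmness constant, which is a semialgebraic function. Cover $F$ by finitely many sets $Z\subset F$ as in S2, such that on $Z$ the function $L$ is continuous and $f=p/q$ with $q>0$.

Fix $Z$ and $\theta\in Z$. By the implicit function theorem, each $\eta$ near $\theta$ has a point $\eta'\in Z$ with $\|\eta-\eta'\|\le C\|h(\eta)\|$. So for $\eta\in F$ near $\theta$,
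$$f(\eta)\ge f(\eta')-L(\eta')\|\eta-\eta'\|\ge\frac{p(\eta)}{q(\eta)}-C'\|h(\eta)\|.$$
Thus $e=(p-qf)^+$ is $O(\|h\|)$ on a neighbourhood in $F$ of each point of $Z$.

Let $\Sigma$ be the set of points of $F$ that have no such neighbourhood. It is closed, semialgebraic and disjoint from $Z$. By S1, it is the zero set of a function $w\ge0$ obtained from polynomials by maxima and minima. If $\Sigma$ is empty, take $w=1$.

For $t>0$, let $\chi(t)\ge0$ be the least constant with $e\le\chi(t)\|h\|$ on $F\cap\{w\ge t\}$. It is finite by compactness, and it is semialgebraic and nonincreasing. By S3, we have $w^ne\le C\|h\|$ on $F$ for some $n\ge1$ and $C$. Consider the following inequality in a real unknown $v$:

$$w(\theta)^n\big(p(\theta)-q(\theta)v\big)\le C\|h(\theta)\|.\tag{6.1}$$

It holds for $v=f(\theta)$ at every $\theta\in F$. At $\theta\in Z$ it is equivalent to $v\ge f(\theta)$. Hence, for every $\theta\in F$, the least $v$ satisfying (6.1) for all the sets $Z$ is $f(\theta)$.

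*Step 2: a single program.* Use S1, and subdivide according to the signs and the weak ordering of the polynomials that occur in the functions $w$ and $\|h\|$. This covers $F$ by finitely many basic sets $F_s\subset F$, on each of which all the inequalities (6.1) have polynomial coefficients.

For each $s$, adjoin to these polynomial inequalities the ones that define $F_s$. We obtain a system
$$a_{sl}(\theta)+b_{sl}(\theta)v\le0\qquad\text{for all }l.$$
It is solvable exactly when $\theta\in F_s$, and its least solution is then $f(\theta)$.

We combine the systems by Balas's disjunctive formulation [6]. Let $M>\sup_F|f|$. Take columns $(s,\sigma)$ with $\sigma=\pm1$ and cost $\sigma M$, and impose
$$\sum_\sigma\pi_{s\sigma}\big(a_{sl}(\theta)+b_{sl}(\theta)\sigma M\big)\le0\qquad\text{for all }s,l.$$
Suppose a feasible $\pi$ gives positive mass to $s$. Then the conditional mean of $\sigma M$ given $s$ solves system $s$. So $\theta\in F$, and this mean is at least $f(\theta)$. It follows that the cost of $\pi$ is at least $f(\theta)$.

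Conversely, for $\theta\in F_s$, a vector $\pi$ concentrated on $s$ with mean $f(\theta)$ is feasible. The value of the program is therefore $f$. ■

**Corollary 6.2:** *Under A1 alone, the functions $\beta\mapsto C_\beta(x)$ on $[0,1]$ are exactly the lower semicontinuous functions into $\mathbb R\cup\{+\infty\}$ that are bounded and piecewise rational where they are finite.*

**Proof:** A closed domain and calmness from below imply lower semicontinuity. Conversely, lower semicontinuity and boundedness make the domain closed. A bounded rational function on an interval extends smoothly to its endpoints. By lower semicontinuity, $f(\beta)$ is at most each one-sided limit at $\beta$. Calmness from below follows. ■

In particular, for odd $k$ the function $f_k$ of Theorem 5.2 is the value of a family. Although it is Lipschitz, every family that produces it violates A2 at some parameter.
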